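\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\widehat\Sigma_Y}

\title{Sample Cross-Covariances with Only One Sub-Gaussian Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the operator-norm error of the sample cross-covariance of a
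sub-Gaussian vector $X$ and a general vector $Y$, which may depend on $X$ in
any way. The bound is dimension-free, loses no logarithmic factor, and needs no
moment equivalence for the one-dimensional marginals of $Y$. For Gaussian $X$
and every law of $Y$, an explicit coupling attains it up to a universal
constant. Under a moment condition on the Euclidean norm of $Y$ alone, every
coupling attains it, so the two marginal laws determine the order of the error.
\end{abstract}

\section{Introduction}

Cross-covariances are often estimated from pairs whose two halves are of very
different kinds. In ensemble Kalman methods and operator learning, the input
$X$ is drawn from a Gaussian measure, while the output $Y$ is a nonlinear
function of $X$ about which little is known. In classification $Y$ is a one-hot
label, and in kernel methods it is a bounded feature vector. The sharp
non-asymptotic theory, however, treats the two halves alike. Given independent
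copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$, write
\[
\Delta_N:=\frac1N\sum_{i=1}^N X_iY_i^\top-\E XY^\top,\qquad
\Sigma_X:=\E XX^\top,\qquad r_X:=\frac{\tr(\Sigma_X)}{\|\Sigma_X\|},
\]
and define $\Sigma_Y,r_Y$ in the same way. Extending the covariance bound of
\cite{KL}, Chen and Sanz-Alonso \cite{CS2,CS} proved that
\begin{equation}\label{eq:CS}
\E\|\Delta_N\|\lesssim K_XK_Y(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\bigg(\sqrt{\frac{r_X+r_Y}{N}}+\frac{\sqrt{r_Xr_Y}}{N}\bigg)
\end{equation}
when \emph{both} vectors are centered and sub-Gaussian, with constants
$K_X,K_Y$. In \cite{CS} they also showed that \eqref{eq:CS} is sharp for every
jointly Gaussian pair. For such pairs, correlation does not affect the order of
the error.

We ask whether one sub-Gaussian factor is enough. The question has no
counterpart for sample covariances, where the two factors coincide. If $X$ is
centered Gaussian and independent of $Y$, one can condition on $(Y_i)$ and
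apply Chevet's inequality \cite{Chevet}. Whatever the law of $Y$, this gives
\begin{equation}\label{eq:chevet}
\E\|\Delta_N\|\asymp\sqrt{\frac{\|\Sigma_X\|}{N}}
\Big(\sqrt{r_X}\,\E\|\hS\|^{1/2}+\E\tr(\hS)^{1/2}\Big),
\qquad \hS:=\frac1N\sum_{i=1}^NY_iY_i^\top .
\end{equation}
If $Y$ depends on $X$, the conditioning may leave no randomness at all. Our aim
is to show that \eqref{eq:chevet} nevertheless survives arbitrary dependence,
and to find the exact worst-case correction when the norm of $Y$ is
heavy-tailed.

\section{Main Result}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator
norm. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to
positive universal constants, unless a subscript says otherwise. A centered
vector $X$ is sub-Gaussian with constant $K$ if
$\|\ip Xv\|_{\psi_2}\le K\|\ip Xv\|_{L_2}$ for all $v$, where
$\|\xi\|_{\psi_2}:=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$.

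The vector $Y$ need not be centered. Let
$Q(s):=\inf\{t\ge0:\P(|Y|>t)\le s\}$ be the decreasing quantile function of
$|Y|$. With $U_1,\dots,U_N$ independent and uniform on $(0,1)$, set
\[
m_N(Y):=\E\bigg(\frac1N\sum_{i=1}^NQ(U_i)^2\log\frac e{U_i}\bigg)^{1/2}.
\]
Jensen's and H\"older's inequalities give, for every $q>2$,
\begin{equation}\label{eq:m}
m_N(Y)\le m_\infty(Y):=\bigg(\int_0^1Q(s)^2\log\frac es\,ds\bigg)^{1/2}
\lesssim_q(\E|Y|^q)^{1/q}.
\end{equation}
We assume throughout that $m_N(Y)<\infty$. Since $m_1(Y)\le m_N(Y)$, the
rearrangement inequality then shows that $\E|X||Y|<\infty$ for sub-Gaussian $X$.
For the tail bound, let $y_1^*(h)\ge\dots\ge y_N^*(h)$ be the numbers
$|\ip{Y_i}h|$ in decreasing order, and put
\[
W_u:=\sup_{|h|\le1}\bigg(\frac1N\sum_{i=1}^Ny_i^*(h)^2
\log\Big(e+\frac N{i+u}\Big)\bigg)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let $(X_i,Y_i)_{i=1}^N$ be independent copies of $(X,Y)\in\R^{d_X+d_Y}$, where
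$X$ is centered and sub-Gaussian with constant $K$ and $\Sigma_X\ne0$. Set
\[
\mathcal E_N:=\sqrt{\frac{\|\Sigma_X\|}{N}}
\Big(\sqrt{r_X}\,\E\|\hS\|^{1/2}+m_N(Y)\Big).
\]
\begin{enumerate}
\item[(i)] We have $\E\|\Delta_N\|\lesssim K\mathcal E_N$.
\item[(ii)] Let $u\ge1$ be an integer, and let $\ell,w$ satisfy
$\P(\|\hS\|^{1/2}\le\ell,\ W_u\le w)\ge1-e^{-u}$. With probability at least
$1-Ce^{-u}$,
\[
\|\Delta_N\|\lesssim K\mathcal E_N
+K\sqrt{\frac{\|\Sigma_X\|}{N}}\big(\ell\sqrt{r_X}+w\sqrt u\big).
\]
\item[(iii)] If $X$ is Gaussian, then for every law of $Y$,
\[
\sup\E\|\Delta_N\|\asymp\mathcal E_N,
\]
where the supremum is over all couplings of the laws of $X$ and $Y$.
\item[(iv)] If $X$ is Gaussian and
$(\E|Y|^q)^{1/q}\le\kappa(\E|Y|^2)^{1/2}<\infty$ for some $q>2$, then
\emph{every} coupling satisfies
\[
\E\|\Delta_N\|\asymp_{q,\kappa}\sqrt{\frac{\|\Sigma_X\|}{N}}
\Big(\sqrt{r_X}\,\E\|\hS\|^{1/2}+\tr(\Sigma_Y)^{1/2}\Big).
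\]
\end{enumerate}
\end{theorem}

The following comments compare the theorem with earlier work and explain its
hypotheses.

\begin{remark}\leavevmode
\begin{enumerate}
\item Theorem~\ref{thm:main} contains \cite[Theorem 2.1]{CS}. For sub-Gaussian
$Y$, parts (i) and (ii) give \eqref{eq:CS} and its high-probability form; see
Remark~\ref{rem:recover}. For centered Gaussian $Y$, part (iv) applies with
$q=4$ and universal $\kappa$, and
$\E\|\hS\|^{1/2}\asymp\|\Sigma_Y\|^{1/2}(1+\sqrt{r_Y/N})$. Thus \eqref{eq:CS}
is sharp for every coupling of two Gaussian vectors. The lower bound in
\cite{CS} uses linear regression and needs joint Gaussianity.

\item Suppose only that $|Y|^2\lesssim\tr(\Sigma_Y)$ almost surely. The matrix
Chernoff inequality \cite[Theorem 7.2.1]{Tropp} gives
$\E\|\hS\|\lesssim\|\Sigma_Y\|(1+r_Y\log(2r_Y)/N)$, so
\[
\E\|\Delta_N\|\lesssim K(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\bigg(\sqrt{\frac{r_X+r_Y}{N}}+\frac{\sqrt{r_Xr_Y\log(2r_Y)}}{N}\bigg).
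\]
This is the Gaussian rate once $N\ge\min(r_X,r_Y)\log(2r_Y)$. Some restriction
on $N$ is necessary. If $Y$ is uniform on the standard basis of $\R^d$, then
$N\|\hS\|$ is the maximal load of $N$ balls in $d$ bins. For $N=r_X=d$, part
(iv) shows that the error exceeds the Gaussian rate by a factor of order
$\sqrt{\log d/\log\log d}$.

\item To our knowledge, (i) is new even for Gaussian $X$ and $|Y|=1$. Matrix
Bernstein inequalities \cite{Tropp} put a logarithm in the leading term. The
logarithm-free covariance bounds of \cite{Zh} assume moment equivalence in
every direction. The bounds of \cite{BvH} remove the logarithm when the
covariance matrix of the entries of $XY^\top$ has small norm, which fails, for
instance, when $Y$ is a randomly signed multiple of $X$. The bound for product
processes in \cite[Theorem 1.13]{Men} involves
$\sup_{|h|\le1}\|\ip Yh\|_{L_q}$ with $q>4$. For the one-hot vector above this
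equals $d^{-1/q}$, whereas $\|\Sigma_Y\|^{1/2}=d^{-1/2}$.

\item Three examples show the role of the hypotheses. First, one sub-Gaussian
factor is needed. If $X=Y$ is uniform on $\{\pm\sqrt d\,e_j\}_{j\le d}$ and
$N\ge d\log d$, then $\E\|\Delta_N\|\asymp\sqrt{d\log d/N}$ while
$\mathcal E_N\asymp\sqrt{d/N}$. Second, (iv) fails for sub-Gaussian $X$. Take
$X=\sqrt2\,\delta G$ and $Y=(1-\delta)e_1+\delta G'/\sqrt d$, with independent
$G,G'\sim\mathcal N(0,I_d)$ and $\delta\sim\mathrm{Bernoulli}(1/2)$. For
$N\ge d$, $\E\|\Delta_N\|\lesssim N^{-1/2}$ while
$\mathcal E_N\asymp\sqrt{d/N}$. Third, the constants in (iv) must depend on
$\kappa$. If $X\sim\mathcal N(0,1)$ and $Y=X/\max(X^2,t^2)$ with $0<t<1$, then
$|XY|\le1$ while $\E Y^2\asymp1/t$.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After restricting to the range of $\Sigma_X$, the vector $Z=\Sigma_X^{-1/2}X$
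is isotropic and sub-Gaussian with constant $K$. In the notation of the next
section, the set $T=\{\Sigma_X^{1/2}v:|v|=1\}$ satisfies
\[
\rad(T)=\|\Sigma_X\|^{1/2},\qquad\gamma(T)\asymp\tr(\Sigma_X)^{1/2},\qquad
D=N\|\Delta_N\|,\qquad L=\sqrt N\,\|\hS\|^{1/2}.
\]
Parts (i) and (ii) therefore follow from Theorem~\ref{thm:upper}. The lower
bounds in (iii) and (iv) follow from Proposition~\ref{prop:lower}, and the
upper bounds from (i) and \eqref{eq:m}.
\end{proof}

\section{Upper Bound}

On the sub-Gaussian side we allow any index set. For a bounded set
$T\subset\R^{d_Z}$ and a standard Gaussian vector $G$, let
\[
\|z\|_T:=\sup_{v\in T}|\ip zv|,\qquad\rad(T):=\sup_{v\in T}|v|,\qquad
\gamma(T):=\E\|G\|_T .
\]
Let $(\eps_i)$ be independent symmetric signs, independent of the data
$(Z_i,Y_i)_{i=1}^N$, and define
\begin{gather*}
D:=\sup_{v\in T}\bigg|\sum_{i=1}^N\big(\ip{Z_i}vY_i-\E\ip{Z_i}vY_i\big)\bigg|,
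\qquad
L:=\sup_{|h|\le1}\bigg(\sum_{i=1}^N\ip{Y_i}h^2\bigg)^{1/2},\\
S:=\sup_{v\in T}\bigg|\sum_{i=1}^N\eps_i\ip{Z_i}vY_i\bigg|
=\sup_{|h|\le1}\bigg\|\sum_{i=1}^N\eps_i\ip{Y_i}hZ_i\bigg\|_T .
\end{gather*}

\begin{theorem}\label{thm:upper}
Let $(Z_i,Y_i)_{i=1}^N$ be independent copies of $(Z,Y)$, where $Z$ is
centered, isotropic and sub-Gaussian with constant $K$. Then
\begin{equation}\label{eq:upper}
\E D\le2\,\E S\lesssim K\big(\gamma(T)\,\E L+\rad(T)\sqrt N\,m_N(Y)\big).
\end{equation}
If $u,\ell,w$ are as in Theorem~\ref{thm:main}(ii), then with probability at
least $1-Ce^{-u}$,
\begin{equation}\label{eq:tail}
D\lesssim\E S+K\sqrt N\big(\gamma(T)\,\ell+\rad(T)\,w\sqrt u\big).
\end{equation}
\end{theorem}

For scalar $Y$, \eqref{eq:upper} yields the multiplier inequality
\[
N^{-1/2}\,\E D\lesssim K\big(\gamma(T)\|Y\|_{L_2}+\rad(T)\,m_\infty(Y)\big).
\]
The corresponding estimate in \cite[Corollary 1.10]{Men} is
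$C_qK\gamma(T)\|Y\|_{L_q}$ for $q>2$, in probability. Here the complexity of
$T$ multiplies only the $L_2$ norm. The condition $m_\infty(Y)<\infty$, that
is, $Y\in L^2\log L$, cannot be weakened, by Proposition~\ref{prop:lower}(a)
and the fact that $m_N(Y)\to m_\infty(Y)$.

The idea of the proof is as follows. By the contraction principle, $Z_i$ only
needs to be independent of the order of magnitude of $\ip{Y_i}h$. For a fixed
$h$, optimal transport achieves this by moving $Z_i$ a dimension-free distance.
The displacement depends on $h$. To handle the maximizing $h$, we observe it
through Gaussian noise of geometrically increasing size, and we detect large
values of $\ip{Y_i}h$ from the noisier observations alone. Large values are
rare and noisy observations cost little entropy, so the errors are summable
over scales.

Gaussian smoothing combined with a change of measure is the PAC-Bayesian method
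of \cite{CG,Zh}. Matching the size of a coordinate to the accuracy of an
approximation is an idea familiar from \cite{BLM,HR}. We also use three
standard facts from \cite{LT}: symmetrization; Khintchine's inequality
$\E|\sum_i\eps_ix_i|\gtrsim(\sum_i|x_i|^2)^{1/2}$; and the contraction
principle, which says that $\E F(\|\sum_i\eps_ic_ix_i\|_T)$ is nondecreasing in
each $|c_i|$ when $F$ is convex and nondecreasing. In all proofs we normalize
$\rad(T)=1$, so that $\|z\|_T\le|z|$.

\subsection{Two lemmas}

The first lemma is an exponential form of Talagrand's transportation inequality
\cite{Tal96}. Its proof is McCann's transport argument for the
Pr\'ekopa--Leindler inequality; see \cite[Chapter 6]{Vil}.

\begin{lemma}\label{lem:transport}
Let $Z$ be a standard Gaussian vector and $A$ an event of probability $p>0$.
There is a Borel map $\Phi_A$ such that $\Phi_A(Z)$ is standard Gaussian
conditionally on $A$, and
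\[
\E\big[\exp(|Z-\Phi_A(Z)|^2/8)\,\big|\,A\big]\le p^{-1/2}.
\]
\end{lemma}

\begin{proof}
We use the Brenier--McCann theorem \cite[Theorems 2.12 and 4.8]{Vil}. If
$f,f_1$ are probability densities with finite second moments, then the gradient
$\Phi$ of some convex function pushes $f$ forward to $f_1$. Any such gradient
satisfies $f=f_1(\Phi)\det\nabla\Phi$ almost everywhere on $\{f>0\}$, where
$\nabla\Phi\succeq0$ is the Alexandrov Hessian.

Let $\varphi$ be the standard Gaussian density and $f\le\varphi/p$ the density
of $Z$ given $A$. Let $\Phi=\Phi_A$ be the map above from $f$ to $\varphi$.
Then $\Psi(z)=(z+\Phi(z))/2$ is also the gradient of a convex function, and
$|\Psi(z)-\Psi(z')|\ge|z-z'|/2$. Hence $\Psi$ pushes $f$ forward to a density
$f_1$. We have
\[
\det\nabla\Psi\ge(\det\nabla\Phi)^{1/2},\qquad
\varphi(\Psi(z))=e^{|z-\Phi(z)|^2/8}\big(\varphi(z)\varphi(\Phi(z))\big)^{1/2}.
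\]
Integrating over $\{f>0\}$,
\[
1\ge\int\frac{\varphi(\Psi)}{f_1(\Psi)}f
=\int\varphi(\Psi)\det\nabla\Psi
\ge\int e^{|z-\Phi|^2/8}\sqrt{\varphi f}
\ge\sqrt p\int e^{|z-\Phi|^2/8}f.\qedhere
\]
\end{proof}

The second lemma controls sums of displacements whose coefficients may depend
on them.

\begin{lemma}\label{lem:selfnorm}
Let $(a_i,R_i)\in\R\times\R^{d_Z}$ be independent pairs, independent of
$(\eps_i)$, with $\E e^{|R_i|^2/8}\le2$. Let $\beta_i>0$ be constants and
$V:=\sum_i(a_i^4/\beta_i^2+\beta_i^2)$. For every $\lambda>0$,
\[
\E\exp\bigg(\lambda\Big|\sum_i\eps_ia_iR_i\Big|-258\lambda^2V\bigg)\le2.
\]
\end{lemma}

\begin{proof}
As in \cite{Pin}, we work with the hyperbolic cosine. Convexity of
$t\mapsto\cosh\sqrt t$ gives $\E\cosh|x+\eps y|\le\cosh|x|\cosh|y|$ for all
vectors $x,y$. Therefore
\[
\E_\eps\exp\Big(\lambda\Big|\sum_i\eps_ia_iR_i\Big|\Big)
\le2\prod_i\cosh(\lambda|a_i||R_i|).
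\]
Fix $i$ and write $\alpha=\lambda|a_i|$, $\mu=\lambda\beta_i$, $\zeta=|R_i|$.
The number $\log\cosh(\alpha\zeta)$ is bounded by each of
\[
\frac{\alpha^2\zeta^2}2\le\frac{\alpha^4}{4\mu^2}+\frac{\mu^2\zeta^4}4,
\qquad
\alpha\zeta\le4\alpha^2+\frac{\zeta^2}{16}
\le\frac{2\alpha^4}{\mu^2}+2\mu^2+\frac{\zeta^2}{16}.
\]
Using $e^{\min(x,y)}\le1+xe^y$ for $x,y\ge0$, and
$\zeta^4\le512e^{\zeta^2/16}$, we get
\[
\cosh(\alpha\zeta)\,e^{-2\alpha^4/\mu^2-2\mu^2}
\le1+\frac{\mu^2\zeta^4}4e^{\zeta^2/16}\le1+128\mu^2e^{\zeta^2/8}.
\]
The right side has expectation at most $e^{256\mu^2}$. Multiply over $i$.
\end{proof}

\subsection{Gaussian vectors with bounded multipliers}\label{sec:bounded}

The main step is the following special case, in which the pairs need not be
identically distributed.

\begin{proposition}\label{prop:bounded}
Let $(Z_i,Y_i)_{i=1}^N$ be independent pairs such that each $Z_i$ is standard
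Gaussian and $|Y_i|\le\rho_i$ for constants $\rho_i$. Put
$B:=(\sum_i\rho_i^2)^{1/2}$. Then
\[
\E S\lesssim\gamma(T)\,\E L+\rad(T)B.
\]
\end{proposition}

We first describe a construction that will also serve for the lower bound. We
may assume that all $\rho_i>0$ and $\E L>0$. By dominated convergence, we may
also assume that each $Y_i$ takes finitely many values, each with positive
probability. Write $\omega=(Z_i,Y_i,\eps_i)_{i\le N}$. Fix $\eta\in(0,1]$ and
an integer $n\ge1$, and set
\[
\sigma:=\frac{\eta\,\E L}{B},\qquad\tau_k:=2^k\sigma,\qquad
t_k:=k\tau_k\qquad(k\ge0).
\]
Since $L\le B$, we have $\sigma\le1$.

\paragraph{Decoupling for a frozen parameter.}
For $\theta=(\theta_0,\dots,\theta_n)\in(\R^{d_Y})^{n+1}$, define
\[
x_{ik}:=\frac{\ip{Y_i}{\theta_k}}{\rho_i},\qquad
J_i:=\max\{k\le n:|x_{ik}|\ge t_k\},\qquad s_i:=\rho_it_{J_i+1}.
\]
The maximum exists because $t_0=0$. We call $\theta$ \emph{frozen} when it is
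deterministic. In that case $\{J_i=k\}=\{Y_i\in H\}$, where the subset $H$ of
the range of $Y_i$ is determined by $\theta_k,\dots,\theta_n$. For each of the
finitely many events $\{Y_i\in H\}$ with $H\neq\emptyset$, fix once and for all
a map as in Lemma~\ref{lem:transport}. Define
\[
G_i:=\Phi_{\{J_i=k\}}(Z_i)\quad\text{on }\{J_i=k\},\qquad
R_{ik}:=(Z_i-G_i)\one_{\{J_i=k\}}.
\]
These are measurable functions of $(\omega,\theta)$, and $R_{ik}$ depends on
$\theta$ only through $\theta_k,\dots,\theta_n$. For frozen $\theta$, the
vectors $G_1,\dots,G_N$ are independent standard Gaussians, independent of
$(J_i,\eps_i)_{i\le N}$, and
\begin{equation}\label{eq:R}
\E e^{|R_{ik}|^2/8}\le1+\P(J_i=k)^{1/2}\le2.
\end{equation}

\paragraph{Randomizing the parameter.}
Let $h=h(\omega)$ be measurable with $|h|\le1$. Let $g_0,\dots,g_n$ be
independent standard Gaussian vectors in $\R^{d_Y}$, independent of $\omega$.
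Unless $\theta$ is said to be frozen, we evaluate all the functions above at
$\theta_k=h+\tau_kg_k$. Thus
\[
x_{ik}=y_i+\tau_kg_{ik},\qquad y_i:=\frac{\ip{Y_i}h}{\rho_i},\qquad
g_{ik}:=\frac{\ip{Y_i}{g_k}}{\rho_i}.
\]
Here $|y_i|\le1$ and $\sum_i\rho_i^2y_i^2\le L^2$. Given $\omega$, each
$g_{ik}$ is centered Gaussian with variance at most one.

Given $\omega$, the law of $(\theta_k)_{k\ge j}$ has relative entropy
$\sum_{k\ge j}|h|^2/(2\tau_k^2)\le\tau_j^{-2}$ with respect to the law of
$(\tau_kg_k)_{k\ge j}$. Suppose that $F(\omega,\theta)$ depends on $\theta$
only through $\theta_j,\dots,\theta_n$, and that $\E e^F\le2$ for every frozen
$\theta$. The Donsker--Varadhan inequality
$\int F\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^F\,d\mu$ and Fubini's theorem
give
\begin{equation}\label{eq:DV}
\E[F\mid\omega]\le\tau_j^{-2}+\log\Xi,\qquad
\Xi:=\E\big[e^{F(\omega,(\tau_kg_k)_k)}\,\big|\,\omega\big],\qquad\E\,\Xi\le2.
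\end{equation}

\begin{lemma}\label{lem:scales}
The following hold with constants independent of $h$, $n$ and $\eta$.
\begin{enumerate}
\item[(a)] Let $\nu_i:=\sum_{k=1}^nt_k\one_{\{|g_{ik}|\ge k/2\}}$ and
$s=(s_i)_{i\le N}$. Then
\[
t_{J_i}\le2|y_i|+\nu_i,\qquad\E[\nu_i^2\mid\omega]\lesssim\sigma^2,\qquad
\E[|s|^2\mid\omega]\lesssim L^2+\sigma^2B^2.
\]
\item[(b)] Let $0\le j\le k\le n$. If $c_i$ is a function of
$(Y_i,\theta_j,\dots,\theta_n)$ with $|c_i|\le t_{j+1}$, then
\[
\E\Big|\sum_i\eps_i\rho_ic_iR_{ik}\Big|\lesssim(k+1)2^{-k/4}B/\eta.
\]
\item[(c)] If $c_i$ is a function of $(Y_i,\theta)$ with $|c_i|\le s_i$, and
$b_i$ is a function of $J_i$ with $0\le b_i\le s_i$, then
\[
\E\Big\|\sum_i\eps_ic_iG_i\Big\|_T\le\gamma(T)\,\E|s|+\frac{CB}\eta,\qquad
\E\Big\|\sum_i\eps_ib_iG_i\Big\|_T\ge\gamma(T)\,\E|b|-\frac{CB}\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $J_i=k\ge1$, then
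\begin{equation}\label{eq:alt}
|y_i|\ge t_k/2\qquad\text{or}\qquad|g_{ik}|\ge k/2,
\end{equation}
which gives the first claim. The second event has conditional probability at
most $2e^{-k^2/8}$. By Minkowski's inequality,
$\E[\nu_i^2\mid\omega]^{1/2}\lesssim\sigma\sum_kk2^ke^{-k^2/16}\lesssim\sigma$.
The last claim follows because $t_{k+1}\le4t_k+2\sigma$ for all $k\ge0$.

\smallskip
(b) Put $\delta_k:=(\eta2^k)^{-1/4}/(1+\tau_k)$. We claim that
\begin{equation}\label{eq:rare}
\sum_i\rho_i^2\,\P(J_i=k)\lesssim\delta_k^4B^2.
\end{equation}
For $k=0$ this holds because $\delta_0\ge1/2$. For $k\ge1$ we use
\eqref{eq:alt}. The first alternative is impossible if $\tau_k>2$. If
$\tau_k\le2$, it contributes at most
\[
\frac2{\tau_k}\E\sum_i\rho_i^2|y_i|\le\frac{2B\,\E L}{\tau_k}
=\frac{2B^2}{\eta2^k}\lesssim\delta_k^4B^2.
\]
The second alternative contributes at most
$2e^{-k^2/8}B^2\lesssim2^{-5k}B^2\lesssim\delta_k^4B^2$, since
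$\tau_k\le2^k$. This proves \eqref{eq:rare}.

For frozen $\theta$, \eqref{eq:R} lets us apply Lemma~\ref{lem:selfnorm} with
\[
R_i=R_{ik},\qquad a_i=\rho_ic_i\one_{\{J_i=k\}},\qquad
\beta_i=\rho_it_{j+1}\delta_k.
\]
These depend on $\theta$ only through $\theta_j,\dots,\theta_n$. Return now to
random $\theta$. By \eqref{eq:DV} and Jensen's inequality,
\[
\lambda\,\E\Big|\sum_i\eps_i\rho_ic_iR_{ik}\Big|
\le\tau_j^{-2}+\log2+258\lambda^2\,\E V,
\]
and $\E V\lesssim t_{j+1}^2\delta_k^2B^2$ by \eqref{eq:rare}. Optimizing over
$\lambda$ bounds the expectation by a constant times
\[
(1+\tau_j^{-1})t_{j+1}\delta_kB=2(j+1)(1+\tau_j)\delta_kB
\le2(k+1)2^{-k/4}B/\eta.
\]

\smallskip
(c) Let $\xi$ be either of
\[
\bigg(\frac{\|\sum_i\eps_ic_iG_i\|_T}{|s|}-\gamma(T)\bigg)_+,\qquad
\bigg(\gamma(T)-\frac{\|\sum_i\eps_ib_iG_i\|_T}{|b|}\bigg)_+,
\]
the second being zero when $b=0$. Since $|b|\le|s|$, it suffices to prove
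$\E|s|\xi\lesssim B/\eta$.

For frozen $\theta$ we have $\E e^{\xi^2/4}\le2$. Indeed, in the first case the
contraction principle allows us to replace $c_i$ by $s_i$. In both cases, the
normalized sum is then standard Gaussian given $(J_i,\eps_i)_{i\le N}$.
Gaussian concentration gives $\P(\xi>t)\le e^{-t^2/2}$, and integration gives
the claim.

For random $\theta$, \eqref{eq:DV} with $j=0$ yields
$\E[\xi^2\mid\omega]\le4(\sigma^{-2}+\log\Xi)$, where $\Xi\ge1$. By
Cauchy--Schwarz, part (a), and $L+\sigma B\le2B$,
\[
\E[|s|\xi\mid\omega]\lesssim(L+\sigma B)\big(\sigma^{-1}+\sqrt{\log\Xi}\big)
\le L/\sigma+B+2B\sqrt{\log\Xi}.
\]
The right side has expectation at most $CB/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Take $\eta=1$ and let $h$ be a measurable maximizer in the definition of $S$,
so that $S=\|\sum_i\eps_i\rho_iy_iZ_i\|_T$. We build an almost unbiased
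estimate of $y_i$ out of pieces covered by Lemma~\ref{lem:scales}.

Let $f_j(x):=\operatorname{sign}(x)(|x|-t_j)_+$, so that $f_0(x)=x$. Let $\E'$
integrate over a further standard Gaussian vector $g'$, put
$g_i'=\ip{Y_i}{g'}/\rho_i$, and define
\[
\psi_{ij}:=f_j(x_{ij})-\E'f_{j+1}\big(x_{ij}+\sqrt3\,\tau_jg_i'\big),\qquad
\widehat y_i:=\sum_{j=0}^n\psi_{ij}.
\]
Note that $\psi_{ij}$ is a function of $(Y_i,\theta_j)$. Since
$\tau_j^2+3\tau_j^2=\tau_{j+1}^2$, the conditional means telescope:
\[
\E[\widehat y_i\mid\omega]=y_i-\E'f_{n+1}(y_i+\tau_{n+1}g_i').
\]
With $g\sim\mathcal N(0,1)$, the last term is at most
$\E(1+\tau_{n+1}|g|-t_{n+1})_+$ in absolute value, and this tends to zero as
$n\to\infty$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E S\le\liminf_{n\to\infty}\E\Big\|\sum_i\eps_i\rho_i\widehat y_iZ_i\Big\|_T.
\end{equation}

The next estimates hold for every value of $\theta$. Since
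$|f_j(x)-x|\le t_j$, we have $|\psi_{ij}|\le t_j+t_{j+1}$. If $j>J_i$, then
$|x_{ij}|<t_j$. As $t_{j+1}-t_j=(j+2)\tau_j$, it follows that
\[
\sum_{j>J_i}|\psi_{ij}|\le\sum_{j\ge1}\tau_j\,\E\big(\sqrt3|g|-j-2\big)_+
\lesssim\sigma.
\]
Set $c_{ijk}:=\psi_{ij}$ for $j<k$, and
$c_{ikk}:=\one_{\{J_i=k\}}\sum_{l=k}^n\psi_{il}$. Then $c_{ijk}$ is a function
of $(Y_i,\theta_j,\dots,\theta_n)$ and $|c_{ijk}|\lesssim t_{j+1}$. On
$\{J_i=k\}$ we have $\widehat y_i=\sum_{j\le k}c_{ijk}$. In particular
$\rho_i|\widehat y_i|\lesssim s_i$, and
\[
\sum_i\eps_i\rho_i\widehat y_iZ_i
=\sum_i\eps_i\rho_i\widehat y_iG_i
+\sum_{0\le j\le k\le n}\ \sum_i\eps_i\rho_ic_{ijk}R_{ik}.
\]
Lemma~\ref{lem:scales} now gives, uniformly in $n$,
\[
\E\Big\|\sum_i\eps_i\rho_i\widehat y_iZ_i\Big\|_T
\lesssim\gamma(T)(\E L+\sigma B)+B+B\sum_{k\ge0}(k+1)^22^{-k/4}.
\]
Since $\sigma B=\E L$, the result follows from \eqref{eq:jensen}.
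\end{proof}

\subsection{The general case}

We will use the following observation twice. For measurable $f\ge0$ on $(0,1]$,
\begin{equation}\label{eq:half}
\E\Big(\sum_if(U_i)^2\Big)^{1/2}
\le2\,\E\Big(\sum_i\one_{\{U_i\le1/2\}}f(2U_i)^2\Big)^{1/2}.
\end{equation}
Indeed, $\one_{\{U_i\le1/2\}}f(2U_i)$ has the law of $f(U_i)$ times an
independent $\mathrm{Bernoulli}(1/2)$ variable, and we can apply Jensen's
inequality to the Bernoulli variables.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The inequality $\E D\le2\,\E S$ is symmetrization.

\smallskip
\emph{Step 1: Gaussian $Z$.} Enlarging the probability space, we may assume
that $|Y_i|=Q(U_i)$, where the triples $(Z_i,Y_i,U_i)$ are i.i.d.\ and $U_i$ is
uniform. Let $l_i\ge1$ be the integer with $2^{-l_i}<U_i\le2^{1-l_i}$, and put
$\rho_i:=Q(2^{-l_i})\ge|Y_i|$. On $\{l_i=l\}$, an event of probability
$2^{-l}$, set $\widetilde Z_i:=\Phi_{\{l_i=l\}}(Z_i)$.
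Lemma~\ref{lem:transport} and Jensen's inequality give
$\E[|Z_i-\widetilde Z_i|^2\mid l_i]\le3l_i$.

Define $\widetilde S$ as $S$ with $\widetilde Z_i$ in place of $Z_i$. Then
$|S-\widetilde S|$ is at most the Frobenius norm of
$\sum_i\eps_i(Z_i-\widetilde Z_i)Y_i^\top$. Given $(l_i)$, the second moment of
this norm is at most $3\sum_i\rho_i^2l_i$. Write $\rho_i\sqrt{l_i}=f(U_i)$ and
note that $f(2s)\le Q(s)\sqrt{\log_2(1/s)}$ for $s\le1/2$. By \eqref{eq:half},
\begin{equation}\label{eq:reduce}
\E|S-\widetilde S|+\E\Big(\sum_i\rho_i^2\Big)^{1/2}
\lesssim\E\Big(\sum_i\rho_i^2l_i\Big)^{1/2}\lesssim\sqrt N\,m_N(Y).
\end{equation}
Given $(l_i)$, the pairs $(\widetilde Z_i,Y_i)$ satisfy the hypotheses of
Proposition~\ref{prop:bounded}. Applying it conditionally and using
\eqref{eq:reduce} proves \eqref{eq:upper} for Gaussian $Z$.

\smallskip
\emph{Step 2: sub-Gaussian $Z$.} We use a theorem of van Handel
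\cite[Corollary 1.2]{vH}. If a centered vector $Z'$ satisfies
$\P(|\ip{Z'}v|>t)\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$, then it can be
coupled with a standard Gaussian $G$ so that $Z'=C\,\E[G\mid Z']$. Apply this
to $Z'=Z/K$, drawing $G$ independently of $Y$ given $Z$. Then
$Z=CK\,\E[G\mid Z,Y]$. By Jensen's inequality, $\E S$ is at most $CK$ times its
value for the pair $(G,Y)$. This proves \eqref{eq:upper}.

\smallskip
\emph{Step 3: the tail bound.} We combine the isoperimetric method of
\cite[Chapter 6]{LT} with rearrangement estimates like those in \cite{Men}.
Replace $Z$ by $Z/K$. For a unit vector $x\in\R^N$, the vector $\sum_ix_iZ_i$
has $\psi_2$ norm at most $C$ in every unit direction. Talagrand's comparison
inequality \cite[Section 8.6]{Ver} therefore gives
$\|\sum_ix_iZ_i\|_T\lesssim\gamma(T)+\sqrt t$ with probability at least
$1-e^{-t}$, for $t\ge1$. The unit spheres of the $k$-dimensional coordinate
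subspaces have $1/2$-nets with at most $(5eN/k)^k$ points in total. By a union
bound, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:sparse}
\sup_{v\in T}\max_{|I|=k}\Big(\sum_{i\in I}\ip{Z_i}v^2\Big)^{1/2}
\lesssim\gamma(T)+\sqrt u+\sqrt{k\log(eN/k)}\qquad\text{for all }k\le N.
\end{equation}
Let $I_v$ index the $\min(u,N)$ largest values of $|\ip{Z_i}v|$. With suprema
over $v\in T$ and $|h|\le1$, put
\[
M_1:=\sup_{v,h}\max_{|I|\le u}\sum_{i\in I}|\ip{Z_i}v\ip{Y_i}h|,\qquad
M_2:=\sup_{v,h}\Big(\sum_{i\notin I_v}\ip{Z_i}v^2\ip{Y_i}h^2\Big)^{1/2}.
\]
On the event \eqref{eq:sparse}, any $u$ or fewer of the numbers $\ip{Z_i}v$
have Euclidean norm at most $C(\gamma(T)+\sqrt{u\log(e+N/(2u))})$. For $i>u$,
the $i$th largest in absolute value is at most
$C(\gamma(T)/\sqrt u+\sqrt{\log(e+N/(i+u))})$. Cauchy--Schwarz for $M_1$ and
the rearrangement inequality for $M_2$ give
\begin{equation}\label{eq:M}
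M_1+\sqrt u\,M_2\lesssim\gamma(T)L+\sqrt{uN}\,W_u.
\end{equation}

Given the data, $S$ differs by at most $M_1$ from
$\sup_{v,h}|\sum_{i\notin I_v}\eps_i\ip{Z_i}v\ip{Y_i}h|$, which is a convex
$M_2$-Lipschitz function of the signs. By convex concentration on the cube
\cite{Tal95}, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:signs}
S\le\E_\eps S+2M_1+C\sqrt u\,M_2.
\end{equation}

To bound $\E_\eps S$ we use \cite[Theorem 3.1.1]{Tal95}. If $A$ has measure at
least $1/2$ in a product probability space, then outside a set of measure
$8\cdot3^{-u}$, every point $x$ admits $x^1,x^2,x^3\in A$ with
$x_i\in\{x_i^1,x_i^2,x_i^3\}$ for all but at most $u$ indices $i$. Take
$A=\{\E_\eps S\le2\,\E S\}$. A Rademacher average is subadditive in the set of
summands, and does not increase when summands are deleted. Hence, outside the
exceptional set,
\begin{equation}\label{eq:three}
\E_\eps S\le6\,\E S+M_1.
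\end{equation}
By \eqref{eq:M}--\eqref{eq:three}, \eqref{eq:tail} holds with $S$ in place of
$D$. Finally, $\P(D\le4\,\E S)\ge1/2$. Subtracting an independent copy of the
sample and inserting signs gives $\P(D>4\,\E S+2t)\le4\,\P(S>t)$ for all $t>0$,
and \eqref{eq:tail} follows.
\end{proof}

\begin{remark}\label{rem:recover}
Let $Y$ be sub-Gaussian, scaled so that $K_Y\|\Sigma_Y\|^{1/2}=1$. Then
$m_N(Y)\lesssim\sqrt{r_Y}$. By \eqref{eq:sparse} applied to $Y$, with
probability at least $1-e^{-u}$,
\[
\sup_{|h|\le1}\sum_{i\le k}y_i^*(h)^2\lesssim r_Y+u+k\log(eN/k)
\qquad\text{for all }k\le N.
\]
The case $k=N$ allows $N\ell^2\asymp N+r_Y+u$, and gives
$\E L\lesssim\sqrt{N+r_Y}$. Next,
$\log(e+N/(i+u))\lesssim1+\#\{j\ge0:i\le2^ju\le N\}$, so summing over $k=2^ju$
allows $Nw^2\asymp N+(r_Y+u)\log(e+N/u)$. Since $u\log(e+N/u)\le u+N$,
Theorem~\ref{thm:main}(ii) gives
\[
\|\Delta_N\|\lesssim K\|\Sigma_X\|^{1/2}
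\bigg(\sqrt{\frac{r_X+r_Y+u}N}+\frac{\sqrt{(r_X+u)(r_Y+u)}}N\bigg),
\]
which is the high-probability bound of \cite[Theorem 2.1]{CS}.
\end{remark}

\section{Lower Bound}

For Gaussian $Z$, the bound \eqref{eq:upper} can be reversed for every index
set $T$.

\begin{proposition}\label{prop:lower}
Let $(Z_i,Y_i)_{i=1}^N$ be independent copies of $(Z,Y)$, with $Z$ standard
Gaussian.
\begin{enumerate}
\item[(a)] For every law of $Y$, there is a coupling with
\[
\E D\gtrsim\gamma(T)\,\E L+\rad(T)\sqrt N\,m_N(Y).
\]
\item[(b)] If $(\E|Y|^q)^{1/q}\le\kappa(\E|Y|^2)^{1/2}<\infty$ for some $q>2$,
then every coupling satisfies
\[
\E D\gtrsim_{q,\kappa}\gamma(T)\,\E L+\rad(T)\sqrt{N\,\E|Y|^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:lower} below to the pairs $(\widetilde Z_i,Y_i)$ from
Step~1 of the preceding proof, conditionally on $(l_i)$. Together with
\eqref{eq:reduce}, this gives, for every coupling,
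\begin{equation}\label{eq:lowerS}
\E S\ge c\,\gamma(T)\,\E L-C\sqrt N\,m_N(Y).
\end{equation}
In each part we bound $\E D$ from below by a multiple of the second term as
well, and take a convex combination of the two bounds. Choose $v_0\in T$ with
$|v_0|\ge1/2$, and let $v=v_0/|v_0|$.

\smallskip
(a) Write $|Y|=Q(U)$ with $U$ uniform. Let $Q_0$ be the decreasing quantile
function of the absolute value of a standard Gaussian variable. Set
\[
Z:=\eps\,Q_0(U)v+Z^\perp,
\]
where $\eps$ is a symmetric sign, $Z^\perp$ is standard Gaussian on $v^\perp$,
and $\eps,Z^\perp,(Y,U)$ are independent. Then $Z$ is standard Gaussian and
$(-Z,Y)$ has the law of $(Z,Y)$. Hence $D$ and $S$ have the same law.

For $s\le1/2$ we have $Q_0(s)^2Q(s)^2\gtrsim Q(2s)^2\log(e/(2s))$.
Khintchine's inequality and \eqref{eq:half} therefore give
\[
\E S\gtrsim\E\Big(\sum_iQ_0(U_i)^2Q(U_i)^2\Big)^{1/2}\gtrsim\sqrt N\,m_N(Y).
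\]
With \eqref{eq:lowerS}, this proves (a).

\smallskip
(b) Normalize $\E|Y|^2=1$. Then $|\E\ip Z{v'}Y|\le1$ for $v'\in T$, so
symmetrization gives $\E S\le2\,\E D+\sqrt N$. By \eqref{eq:lowerS} and
\eqref{eq:m}, it remains to prove $\E D\gtrsim_{q,\kappa}\sqrt N$.

Let $g=\ip Zv$ and $\mu=\E gY$. Symmetrization, Khintchine's inequality and
Cauchy--Schwarz give
\[
\E D\gtrsim\E\Big(\sum_i|\ip{Z_i}vY_i-\mu|^2\Big)^{1/2}\ge\sqrt N\,\E|gY-\mu|.
\]
By H\"older's inequality, $a:=\E|Y|$ satisfies $1\ge a\gtrsim_{q,\kappa}1$. For
$0<t\le1$, the event $A_t=\{|g|\le t\}$ has $t/3\le\P(A_t)\le t$, and so
$\E|Y|\one_{A_t}\le\sqrt t$. Taking $t=a^2/4$ shows that
\[
\E|gY|\ge t(a-\sqrt t)=a^3/8=:b.
\]
If $|\mu|\le b/2$, then $\E|gY-\mu|\ge b/2$. Otherwise take $t=(b/12)^2$ and
restrict to $A_t$:
\[
\E|gY-\mu|\ge\P(A_t)|\mu|-t\,\E|Y|\one_{A_t}\ge\frac{tb}6-t^{3/2}
=\Big(\frac b{12}\Big)^3.
\]
In both cases $\E|gY-\mu|\gtrsim_{q,\kappa}1$.
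\end{proof}

\begin{lemma}\label{lem:lower}
Under the hypotheses of Proposition~\ref{prop:bounded},
\[
\E S\ge c\,\gamma(T)\,\E L-C\rad(T)B.
\]
\end{lemma}

\begin{proof}
Use the construction of Section~\ref{sec:bounded}, with $\eta\le1/8$ to be
chosen and with $n$ so large that $t_n\ge1$. Let $h$ be a measurable function
of $(Y_i)$ alone that attains the supremum defining $L$. Thus
$\sum_i\rho_i^2y_i^2=L^2$. Set
\[
b_i:=\rho_i\min(t_{J_i},1).
\]
We estimate $\E\|\sum_i\eps_ib_iZ_i\|_T$ from both sides.

Suppose that $|y_i|\ge4\sigma=2t_1$, and let $k\ge1$ be the largest integer
with $2t_k\le|y_i|$. Then $k<n$ and $|y_i|/8\le t_k\le1$. Given $\omega$, we
have $|g_{ik}|\le k$ with probability at least $1/2$. On that event
$|x_{ik}|\ge t_k$, so $J_i\ge k$. Hence, for every $i$,
\[
\E[b_i\mid\omega]\ge\frac{\rho_i(|y_i|-4\sigma)_+}{16}.
\]
Jensen's inequality and the triangle inequality give
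$\E|b|\ge(\E L-4\sigma B)/16\ge\E L/32$. Write $Z_i=G_i+\sum_kR_{ik}$. Apply
Lemma~\ref{lem:scales}(c) to the first term, and Lemma~\ref{lem:scales}(b) with
$j=k$ and $c_i=\min(t_k,1)$ to the others. We obtain
\begin{equation}\label{eq:low1}
\E\Big\|\sum_i\eps_ib_iZ_i\Big\|_T\ge\frac{\gamma(T)\,\E L}{32}-\frac{CB}\eta.
\end{equation}

For the other direction, put $Y_i':=\rho_i\min(\nu_i,1)$.
Lemma~\ref{lem:scales}(a) gives $b_i\le2|\ip{Y_i}h|+Y_i'$. None of these
quantities depends on the signs, so the contraction principle yields
\[
\E\Big\|\sum_i\eps_ib_iZ_i\Big\|_T\le2\,\E S+\E\Big\|\sum_i\eps_iY_i'Z_i\Big\|_T.
\]
Given $g_0,\dots,g_n$, the scalar $Y_i'$ is a function of $Y_i$ and is bounded
by $\rho_i$. We may therefore apply Proposition~\ref{prop:bounded}
conditionally to $(Z_i,Y_i')$. By Lemma~\ref{lem:scales}(a),
$\E(\sum_i(Y_i')^2)^{1/2}\lesssim\sigma B=\eta\,\E L$, and so
\begin{equation}\label{eq:low2}
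\E\Big\|\sum_i\eps_ib_iZ_i\Big\|_T\le2\,\E S+C\eta\,\gamma(T)\,\E L+CB.
\end{equation}
Compare \eqref{eq:low1} with \eqref{eq:low2}, and take $\eta$ to be a
sufficiently small universal constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, and V.~Milman,
\emph{Approximation of zonoids by zonotopes}, Acta Math., 162 (1989).

\bibitem{BvH} T.~Brailovskaya and R.~van Handel,
\emph{Universality and sharp matrix concentration inequalities},
Geom. Funct. Anal., 34 (2024).

\bibitem{CG} O.~Catoni and I.~Giulini,
\emph{Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear
least squares regression}, arXiv:1712.02747, 2017.

\bibitem{CS2} J.~Chen and D.~Sanz-Alonso,
\emph{Sharp concentration of simple random tensors II: Asymmetry},
arXiv:2505.24144, 2025.

\bibitem{CS} J.~Chen and D.~Sanz-Alonso,
\emph{Concentration inequalities for sample cross-covariances},
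arXiv:2605.16733, 2026.

\bibitem{Chevet} S.~Chevet,
\emph{S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans
$E\hat\otimes_\varepsilon F$}, S\'eminaire sur la G\'eom\'etrie des Espaces de
Banach (1977--1978), Exp.~19.

\bibitem{HR} I.~Haviv and O.~Regev,
\emph{The restricted isometry property of subsampled Fourier matrices},
in Geometric Aspects of Functional Analysis, Springer, 2017.

\bibitem{KL} V.~Koltchinskii and K.~Lounici,
\emph{Concentration inequalities and moment bounds for sample covariance
operators}, Bernoulli, 23 (2017).

\bibitem{LT} M.~Ledoux and M.~Talagrand,
\emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Men} S.~Mendelson,
\emph{Upper bounds on product and multiplier empirical processes},
Stochastic Process. Appl., 126 (2016); arXiv:1410.8003.

\bibitem{Pin} I.~Pinelis,
\emph{Optimum bounds for the distributions of martingales in Banach spaces},
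Ann. Probab., 22 (1994).

\bibitem{Tal95} M.~Talagrand,
\emph{Concentration of measure and isoperimetric inequalities in product
spaces}, Publ. Math. IH\'ES, 81 (1995).

\bibitem{Tal96} M.~Talagrand,
\emph{Transportation cost for Gaussian and other product measures},
Geom. Funct. Anal., 6 (1996).

\bibitem{Tropp} J.~A. Tropp,
\emph{An introduction to matrix concentration inequalities},
Found. Trends Mach. Learn., 8 (2015).

\bibitem{vH} R.~van Handel,
\emph{On the subgaussian comparison theorem}, arXiv:2512.18588, 2025.

\bibitem{Ver} R.~Vershynin,
\emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Vil} C.~Villani,
\emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\bibitem{Zh} N.~Zhivotovskiy,
\emph{Dimension-free bounds for sums of independent matrices and simple tensors
via the variational principle}, Electron. J. Probab., 29 (2024).

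\end{thebibliography}

\end{document}
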